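\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\MR}{\mathsf{MRBA^k}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FS}{\mathfrak{S}}
\newcommand{\RB}{\mathbf{RB}}
\newcommand{\Dm}{\Diamond}
\newcommand{\case}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\phi}{\varphi}

\title{\textsc{Algebraic Semantics for Extensions of Awareness Logic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piermont proved that relativized Boolean algebras with a knowledge operator have the same valid formulas as single-agent, serial awareness models. We extend this equivalence beyond the basic logic in two ways. First, it holds for every set of Sahlqvist axioms, provided the models are built on layered frames, whose state spaces are linked by projections. Second, for the original frames, we classify the Lemmon--Scott conditions. For each single condition, either at most two explicit axioms define a class of algebras with the right validities, or no set of axioms in a bounded number of variables does. Density, confluence, and infinitely many universal Horn conditions are of the second kind.

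\medskip
\noindent\emph{Key words: Relativized Boolean Algebras; Unawareness; Sahlqvist Axioms; Finite Axiomatizability.}
\end{abstract}

\section{Introduction}

A logic of knowledge or belief is seldom used in its weakest form. With $K$ for knowledge or belief and $A$ for awareness, a modeler might assume that:
\begin{itemize}
\item the agent is introspective, $Kp\to KKp$, or never mistaken, $Kp\to p$;
\item she may be mistaken about the world, but not about her own beliefs, $KKp\to Kp$;
\item any two ways in which her information could develop can later converge;
\item she knows what she is aware of, $Ap\to KAp$.
\end{itemize}
When every formula is defined at every world, the theorems of Lemmon and Scott \cite{LS} and Sahlqvist \cite{S} treat such assumptions uniformly. An axiom determines a class of algebras and a class of frames, and the two classes have the same logic.

In a model of unawareness, a formula need only be defined at some of the worlds. Piermont \cite{P} introduced a class $\MR$ of modal \emph{relativized Boolean algebras} (RBAs) for this setting. He proved \cite[Theorem 4]{P} that
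\begin{equation}\label{eq:base}
\MR\models\phi\quad\text{iff}\quad\AM\models\phi,
\end{equation}
where $\AM$ is the class of all serial awareness models. This paper studies what becomes of \eqref{eq:base} when further assumptions are imposed. A simple example shows why the classical theory cannot just be carried over.

\begin{ex}\label{ex:dense}
Let $\Dm\phi$ say that the agent is aware of $\phi$ and considers it possible. Suppose the accessibility relation is dense, so that $xRz$ implies $xRyRz$ for some $y$. Then
\[
\Dm(p_1\land\dots\land p_N)\to\Dm(\neg K\neg p_1\land\dots\land\neg K\neg p_N)
\]
is valid for every $N$. Classically, all these formulas follow from the first by substitution and monotonicity. Under unawareness that derivation breaks down. An agent may fail to know $\neg(p_1\land p_2)$ only because she is unaware of $p_2$, while knowing $\neg p_1$ perfectly well. Each candidate for the intermediate world $y$ can thus be disqualified in a different vocabulary, and an axiom with few variables cannot inspect all of these vocabularies at once. \qed
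\end{ex}

\subsection{Layers}

One response is to let a frame record how a state looks in each vocabulary. A \emph{layered frame} is a family of state spaces joined by projections, in the manner of Heifetz, Meier, and Schipper \cite{HMS}. Theorem \ref{thm:sahl} shows that, for every set $\Sigma$ of Sahlqvist formulas, the algebras validating $\Sigma$ and the layered frames validating $\Sigma$ have the same logic. Moreover, every such algebra embeds in the algebra of events of such a frame. Finitely many layers suffice to refute a formula, and a valuation on a frame with finitely many layers is an awareness model. So the case $\Sigma=\emptyset$ gives back \eqref{eq:base}.

\subsection{Frame Conditions}

The other response is to keep Piermont's frames and look for better axioms. Consider the Lemmon--Scott condition $c=(k,l,m,n)$:
\begin{equation}\label{eq:LS}
xR^ky\ \text{ and }\ xR^mz\quad\text{imply}\quad yR^lw\ \text{ and }\ zR^nw\ \text{ for some }w.
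\end{equation}
By symmetry we may assume $l\ge n$. Theorem \ref{thm:LS} shows that \eqref{eq:base} extends to the models satisfying $c$, with finitely many axioms added on the algebraic side, in exactly these cases:
\begin{itemize}
\item[(a)] $k=0$ and $l=m+n$, so that $c$ holds in every serial frame;
\item[(b)] $l=n=0$;
\item[(c)] $l=1$, $n=0$, and either $k=0$, or $m\le1$, or both $k,m\le2$.
\end{itemize}
In every other case, even infinitely many axioms do not suffice if the number of variables in them is bounded. The boundary runs through the universal Horn conditions: ``$xRy$ and $xR^2z$ imply $yRz$'' needs one axiom, whereas ``$xRy$ and $xR^3z$ imply $yRz$'' needs unboundedly many variables. It also follows that Theorem \ref{thm:sahl} would be false for the original frames (Corollary \ref{cor}).

\section{Algebras and Awareness Models}

\subsection{Preliminaries / Definitions}

Put $1_X=X\lor\neg X$ and $0_X=X\land\neg X$. An RBA is an algebra $\langle RB,\land,\lor,\neg,1\rangle$ in which $\land$ and $\lor$ are idempotent, commutative, associative, and distribute over each other, $\neg$ is an involution obeying De Morgan's laws, $X\land1=X$, and $X\lor1=1_X$.\footnote{There are two more axioms in \cite{P}. One is a special case of $\neg(X\land1_Y)=\neg X\land1_Y$, which is derivable, since both sides equal $\neg X\lor(\neg X\land Y)$. The other asks for a least element. An element that absorbs all operations can always be adjoined without changing the valid formulas, so we leave it out.}
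The elements $1_X$ are called \emph{domains}. We use three facts from \cite[Lemma 1 and Theorem 1]{P}. First, $1_{X\land Y}=1_X\land1_Y$. Second, for each domain $d$, the set $B_d=\{X\mid1_X=d\}$ is a Boolean algebra with top $d$. Third, if $d,e$ are domains with $d\land e=e$, then $X\mapsto X\land e$ is a Boolean homomorphism $B_d\to B_e$.

The class $\MR$ consists of the RBAs with an operator $f$ such that
\[
f(1)=1,\qquad f(X\land Y)=f(X)\land f(Y),\qquad f(0_X)=0_X,\qquad 1_{f(X)}=1_X.
\]
Formulas are built from countably many variables and $1$ by $\neg,\land,K,A$, with the usual Boolean abbreviations. The set of variables of $\phi$ is $\PP(\phi)$. In an algebra, $K$ is read as $f$ and $A$ as $X\mapsto f(1_X)$. A formula $\phi$ is \emph{valid} in the algebra if the identity $\phi=1_\phi$ holds. For a set of formulas $\Sigma$, let $\MR(\Sigma)$ be the variety of members of $\MR$ validating $\Sigma$. We abbreviate
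\[
\Box\phi=(A\phi\to K\phi),\qquad\Dm\phi=A\phi\land\neg K\neg\phi.
\]

\subsection{Awareness Models}

An \emph{awareness model} $M=(W,R,L,V)$ has a serial relation $R$ on $W$ and sets $V(p)\subseteq L(p)\subseteq W$.\footnote{The \emph{ordered frames} of \cite{P} also carry a preorder under which each $L(p)$ is upward closed. Equality is such a preorder, so this makes no difference to validity in a class defined by a condition on $R$.}
The \emph{language} of a world $w$ is $\{p\mid w\in L(p)\}$, and $\phi$ is \emph{defined} at $w$ if this language includes $\PP(\phi)$. Only defined formulas can be true. For these, $p$ is true on $V(p)$, the connectives are classical, $K\phi$ is true if $\phi$ is true at all successors, and $A\phi$ is true if $\phi$ is defined at all successors. Let $L(\phi)$ and $V(\phi)$ be the sets where $\phi$ is defined and true. Then $\phi$ is \emph{valid} in $M$ if $V(\phi)=L(\phi)$.

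The following are immediate by induction, and we use them without comment. If $\Dm^i\phi$ is true at $x$, then $\phi$ is true somewhere in $R^i(x)$. If $K^i\phi$ is true at $x$, then $\phi$ is true throughout $R^i(x)$. If $\phi$ is defined at $x$, and is true wherever it is defined in $R^i(x)$, then $\Box^i\phi$ is true at $x$.

The pairs $(E,U)$ with $E\subseteq U\subseteq W$ form an algebra $\mathbf2(W,R)\in\MR$. Its meet is componentwise intersection, $\neg(E,U)=(U\setminus E,U)$, and $f(E,U)=(\{w\in U\mid R(w)\subseteq E\},U)$. Under the assignment $p\mapsto(V(p),L(p))$, the value of $\phi$ is $(V(\phi),L(\phi))$ \cite[Proposition 5]{P}.

\section{Layered Semantics}

Heifetz, Meier, and Schipper \cite{HMS,HMS2} model unawareness by a lattice of state spaces with projections, and axiomatize the partitional case. Halpern and R\^ego \cite{HR} study such structures under combinations of reflexivity, transitivity, and the Euclidean property. The frames below are a version of these structures.

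On the algebraic side, RBAs are P{\l}onka sums of Boolean algebras, which Bonzio, Loi, and Peruzzi \cite{BLP} represent by systems of Stone spaces. Our ultrafilter frame adds the operator to that representation. A single $B_d$ with its operator is an algebra for a regular modal logic, and Palmigiano, Sourabh, and Zhao \cite{PSZ} give a Sahlqvist theory for those. Here the variables of one axiom can lie in different domains. Recently, Bonzio, Vergottini, and Zamperlin \cite{BVZ} proved J\'onsson--Tarski representations for modal weak Kleene logics. Their language has an everywhere defined connective ``is true,'' which the language of awareness lacks.

\subsection{Layered Frames}

Let $(D,\sqcup,\bot)$ be a join-semilattice with least element $\bot$ and order $\preceq$. Take disjoint, possibly empty, sets of \emph{states} $S_d$ for $d\in D$, and write $\ell(s)=d$ when $s\in S_d$. For $d\preceq e$ take a \emph{projection} $s\mapsto s_d$ from $S_e$ to $S_d$. Projections are required to compose, and to be the identity when $d=e$. We write $T_d$ for the image of a set $T$. Finally, take a binary relation $\rho$ on each $S_d$, and call $s$ \emph{live} if $\rho(s)\neq\emptyset$. These data form a \emph{layered frame} $\FS$ if:
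\begin{itemize}
\item[\textsc{l1}.] Every state in $S_\bot$ is live.
\item[\textsc{l2}.] A state $s\in S_{d\sqcup e}$ is live iff $s_d$ and $s_e$ are both live.
\item[\textsc{l3}.] If $s$ is live and $d\preceq\ell(s)$, then $\rho(s_d)=\rho(s)_d$.
\end{itemize}
At a live state, the agent is aware of the whole vocabulary of its layer.

An \emph{event} of level $d$ is a pair $(d,E)$ with $E\subseteq S_d$. The events form an algebra $\FS^+$, with $1=(\bot,S_\bot)$, $\neg(d,E)=(d,S_d\setminus E)$, joins given by De Morgan's law, and
\begin{align*}
(d,E)\land(e,F)&=(d\sqcup e,\{s\in S_{d\sqcup e}\mid s_d\in E,\ s_e\in F\}),\\
f(d,E)&=(d,\{s\in S_d\mid\emptyset\neq\rho(s)\subseteq E\}).
\end{align*}
The two sides of each RBA axiom have the same variables, hence the same level, and at that level the axiom is a Boolean identity. Condition \textsc{l1} gives $f(1)=1$, and \textsc{l2} and \textsc{l3} give preservation of meets. The other two laws for $f$ are clear, so $\FS^+\in\MR$. A formula is \emph{valid in $\FS$} if it is valid in $\FS^+$.

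Suppose $D$ is finite. By \textsc{l1} and \textsc{l2}, there is a greatest $d\preceq\ell(s)$ such that $s_d$ is live. Call it $a(s)$, and put $\Pi(s)=\rho(s_{a(s)})$. For $d\preceq\ell(s)$ we then have
\begin{equation}\label{eq:Pi}
\rho(s_d)=\Pi(s)_d\ \text{ if }d\preceq a(s),\qquad\rho(s_d)=\emptyset\ \text{ otherwise.}
\end{equation}
In particular, a $\Pi$-path ending at $t$ projects to a $\rho$-path in every layer $d\preceq\ell(t)$.

Given an assignment of events under which $\psi$ has value $(d,E)$, write $s\Vdash\psi$ if $d\preceq\ell(s)$ and $s_d\in E$. By \eqref{eq:Pi}, $s\Vdash A\psi$ iff $d\preceq a(s)$, and $s\Vdash K\psi$ iff $t\Vdash\psi$ for all $t\in\Pi(s)$. So $\Vdash$ is the truth relation of an awareness model. Its worlds are the states, its relation is $\Pi$, and a variable of level $d$ is defined at the states $s$ with $d\preceq\ell(s)$.

\subsection{Sahlqvist Axioms}

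A formula is \emph{positive} (\emph{negative}) if every occurrence of a variable outside the scope of $A$ lies under an even (odd) number of negations. So $A\psi$ is both. A \emph{boxed atom} is a variable preceded by a possibly empty string of $K$'s and $\Box$'s. A \emph{Sahlqvist formula} is an implication $\alpha\to\beta$, where $\beta$ is positive and $\alpha$ is built from boxed atoms and negative formulas by $\land$, $\lor$, and $\Dm$.

For a finite set $P$ of variables, a \emph{$P$-frame} is a layered frame over the semilattice of subsets of $P$. A \emph{$P$-model} is a $P$-frame together with an event of level $\{p\}$ for each $p\in P$.

\begin{thm}\label{thm:sahl}
Let $\Sigma$ be a set of Sahlqvist formulas.
\begin{enumerate}
\item Every algebra in $\MR(\Sigma)$ embeds in $\FS^+$ for some layered frame $\FS$ validating $\Sigma$.
\item $\MR(\Sigma)\models\phi$ iff $\phi$ is valid in every layered frame validating $\Sigma$. If $\MR(\Sigma)\not\models\phi$ and $P=\PP(\phi)$, then $\phi$ fails at a state of $S_P$ in some $P$-model whose frame validates $\Sigma$ and has surjective projections.
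\item Each member of $\Sigma$ defines a first-order property of layered frames, viewed as two-sorted structures of levels and states.
\end{enumerate}
\end{thm}

The proof rests on two propositions. The first represents an arbitrary algebra, and the second shows that this representation preserves Sahlqvist formulas.

\subsection{Ultrafilter Frames}

Let $\RB\in\MR$. Let $D$ be its set of domains, with $d\sqcup e=d\land e$ and $\bot=1$. Let $S_d$ be the Stone space of $B_d$, with clopen sets $\widehat X=\{s\in S_d\mid X\in s\}$. For $d\preceq e$ and $s\in S_e$, put $s_d=\{X\in B_d\mid X\land e\in s\}$. These projections are continuous and compose. For $s,t\in S_d$, let $t\in\rho(s)$ if $f(d)\in s$ and $t$ includes $F_s=\{X\in B_d\mid f(X)\in s\}$. Call the result $\FS(\RB)$.

\begin{prop}\label{prop:rep}
$\FS(\RB)$ is a layered frame, and $X\mapsto(1_X,\widehat X)$ embeds $\RB$ in $\FS(\RB)^+$.
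\end{prop}

\begin{proof}
Let $s\in S_d$. If $f(d)\notin s$, then $F_s$ is empty, as $f$ is monotone. If $f(d)\in s$, then $F_s$ is a proper filter, as $f$ preserves meets and $0_d$. Hence $s$ is live iff $f(d)\in s$, and for $X\in B_d$,
\begin{equation}\label{eq:f}
f(X)\in s\quad\text{iff}\quad\emptyset\neq\rho(s)\subseteq\widehat X.
\end{equation}
Now \textsc{l1} follows from $f(1)=1$, and \textsc{l2} from $f(d\land e)=f(d)\land f(e)$. For \textsc{l3}, let $s\in S_e$ be live, $d\preceq e$, and $X\in B_d$. Since $f(X\land e)=(f(X)\land e)\land f(e)$, we have $f(X\land e)\in s$ iff $f(X)\in s_d$. By \eqref{eq:f}, the sets $\rho(s)_d$ and $\rho(s_d)$ lie in the same clopen sets. Both are closed, the first being a continuous image of a compact set. So they are equal.

By Stone's theorem, the map is injective and preserves $\neg$ and $1$. It preserves $\land$ because $X\land Y=(X\land e)\land(Y\land e)$ for $e=1_X\land1_Y$. It preserves $f$ by \eqref{eq:f}.
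\end{proof}

Given any layered frame $\FS$ and a map $\delta:P\to D$, let $\FS_\delta$ be the $P$-frame whose layer $Q$ is a copy of the layer $\delta(Q)=\bigsqcup_{p\in Q}\delta(p)$ of $\FS$. The map $(Q,E)\mapsto(\delta(Q),E)$ is a homomorphism that is bijective on each layer. So whatever is valid in $\FS$ is valid in $\FS_\delta$. An assignment in $\FS^+$ giving each $p\in P$ the level $\delta(p)$ amounts to a $P$-model on $\FS_\delta$.

We now translate into classical modal logic, a familiar way of obtaining Sahlqvist theorems (see \cite{CPZ}). The classical result we need is that every Sahlqvist implication of a polymodal language defines a first-order class of Kripke frames, and is valid on the underlying Kripke frame of any descriptive frame on which it is valid \cite[Theorems 3.54 and 5.91]{BRV}.

\begin{prop}\label{prop:can}
A Sahlqvist formula $\sigma$ defines a first-order property of layered frames. If $\sigma$ is valid in $\RB$, then it is valid in $\FS(\RB)$.
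\end{prop}

\begin{proof}
Let $\sigma=(\alpha\to\beta)$ and $P=\PP(\sigma)$. Regard a $P$-frame as a classical Kripke frame on the set of all its states. It has a modality $[\rho]$ for $\rho$ and, for each $Q\subseteq P$, a modality $[Q]$ for the relation $\{(s,s_Q)\mid Q\subseteq\ell(s)\}$. Let $\psi\mapsto\psi^\circ$ commute with the Boolean operations and satisfy
\[
p^\circ=[\{p\}]p,\qquad(A\psi)^\circ=\langle Q\rangle\langle\rho\rangle\top,\qquad(K\psi)^\circ=(A\psi)^\circ\land[Q][\rho]\psi^\circ,
\]
where $Q=\PP(\psi)$. A classical valuation $v$ gives the $P$-model with events $v(p)\cap S_{\{p\}}$, and every $P$-model arises in this way. By induction, if $\PP(\psi)\subseteq\ell(s)$, then $\psi^\circ$ is true at $s$ iff $s\Vdash\psi$. Therefore $\sigma$ is valid in $\FS$ iff
\[
\sigma^*=(\langle P\rangle\top\land\alpha^\circ\to\beta^\circ)
\]
is classically valid on $\FS_\delta$ for every $\delta:P\to D$.

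The translation preserves positivity and negativity, because $(A\psi)^\circ$ has no variables. In the minimal normal modal logic, $(\Box\psi)^\circ$ is equivalent to $[Q][\rho]\psi^\circ$, and $(\Dm\psi)^\circ$ to $\langle Q\rangle\langle\rho\rangle\psi^\circ$. Boxes distribute over conjunctions, so a boxed atom becomes a conjunction of a classical boxed atom and formulas without variables. Thus $\sigma^*$ is equivalent to a classical Sahlqvist implication. Its first-order correspondent on $\FS_\delta$ can be expressed in $\FS$ with the parameters $\delta(p)$. Quantifying over these parameters proves the first claim.

For $\FS=\FS(\RB)$, the frame $\FS_\delta$ is a finite disjoint union of Stone spaces. Its relations have closed successor sets. Their diamonds preserve clopen sets, by \eqref{eq:f} and the continuity of the projections. So, with its clopen sets, it is a descriptive frame. If $\sigma$ is valid in $\RB$, then Proposition \ref{prop:rep} shows that $\sigma^*$ holds under all clopen valuations. Hence it holds under all valuations.
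\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sahl}]
Parts 1 and 3 follow from the two propositions. In part 2, if $\FS$ validates $\Sigma$ then $\FS^+\in\MR(\Sigma)$, which gives one direction.

Suppose $\MR(\Sigma)\not\models\phi$. Let $\RB$ be the free algebra of $\MR(\Sigma)$ on $P$, so that $\phi\neq1_\phi$ in $\RB$, and let $\delta(p)=1_p$. The frame $\FS(\RB)_\delta$ validates $\Sigma$, and the events $\widehat p$ refute $\phi$ at a state of level $P$.

It remains to check surjectivity. The subsets of $P$, with union for $\land$ and $\lor$, the identity for $\neg$ and $f$, and $1=\emptyset$, form a member of $\MR(\Sigma)$. So the elements of $B_{\delta(Q)}$ are values of formulas whose variables are exactly $Q$. Let $Q\subseteq Q'$ and $X\in B_{\delta(Q)}$. The endomorphism that fixes $Q$ and sends the other variables to $1$ takes $X\land\delta(Q')$ to $X$. Thus $B_{\delta(Q)}\to B_{\delta(Q')}$ is injective, and its dual is surjective.
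\end{proof}

\section{Lemmon--Scott Conditions}

We return to awareness models with arbitrary valuations. Models with a separate language at each world were studied by Halpern and R\^ego \cite{HR2}, who axiomatize the present modalities when $R$ is an equivalence relation. Piermont \cite{P} axiomatizes the serial case. Let $\AM(c)$ be the class of awareness models whose relation satisfies \eqref{eq:LS}. Say that $\Sigma$ \emph{axiomatizes} $\AM(c)$ if, for all $\phi$,
\[
\MR(\Sigma)\models\phi\quad\text{iff}\quad\AM(c)\models\phi.
\]

\begin{thm}\label{thm:LS}
Let $c=(k,l,m,n)$ with $l\ge n$. Suppose that
\begin{itemize}
\item[\textup{(a)}] $k=0$ and $l=m+n$; or
\item[\textup{(b)}] $l=n=0$; or
\item[\textup{(c)}] $l=1$, $n=0$, and either $k=0$, or $m\le1$, or both $k,m\le2$.
\end{itemize}
Then $\AM(c)$ is axiomatized by at most two Sahlqvist formulas. In all other cases, there is no $r$ such that $\AM(c)$ is axiomatized by a set of formulas with at most $r$ variables each.
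\end{thm}

The two halves are Propositions \ref{prop:pos} and \ref{prop:neg}. Both use the following facts about frames, proved in the appendix.

\begin{lem}\label{lem:frames}
Let $R$ be serial and satisfy $(k,1,m,0)$, and let $x$ be any world.
\begin{enumerate}
\item If $(k,m)=(1,2)$, or $m=1\le k$, or $m=0$ and $k\ge2$, then all worlds in $R(x)$ have the same successors.
\item If $m=2\le k$, then all worlds in $R^2(x)$ have the same successors.
\end{enumerate}
\end{lem}

\subsection{Finite Axiomatizations}

Define the Sahlqvist formulas
\begin{gather*}
\iota_{ij}:\ \Dm^iKp\to\Box^jKp,\qquad\eta_{ij}:\ \Dm^iKp\to K^jp,\qquad\epsilon_{ij}:\ \Dm^ip\to\Box^{j-1}Kp,\\
\theta_g:\ \Dm\big(Kp_1\land\Dm(Kp_2\land\dots\land\Dm(Kp_g\land\Dm q)\cdots)\big)\to\Dm\Big(q\land\bigwedge_{j=1}^g\Box^{j-1}Kp_j\Big).
\end{gather*}
The table below covers (a)--(c). In (b) we assume $k\le m$, by symmetry, and put $k'=\max(k,1)$.
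\begin{center}
\begin{tabular}{lll}
\hline
 & Parameters & $\Sigma_c$\\
\hline
(a) & & $\emptyset$\\
(b) & $m\ge1$ & $\epsilon_{k'k'},\ \epsilon_{km}$\\
(c) & $m=0$, $k\le1$ & $\eta_{k0}$\\
(c) & $m=0$ and $k\ge2$, or $m=1\le k$ & $\iota_{11},\ \eta_{km}$\\
(c) & $k=1$, $m=2$ & $\iota_{11}$\\
(c) & $k=m=2$ & $\iota_{21},\ \iota_{22}$\\
(c) & $k=0$, $m=g+1\ge2$ & $Ap\to\Box^gAp,\ \theta_g$\\
\hline
\end{tabular}
\end{center}

We will turn the $P$-model of Theorem \ref{thm:sahl} into a member of $\AM(c)$. The tool is a form of the awareness bisimulation of van Ditmarsch, French, Vel\'azquez-Quesada, and Wang \cite{DFVW}. For states of a $P$-model, write $s\rhd t$ if $a(s)\subseteq\ell(t)$ and $t_{a(s)}\in\Pi(s)$.

\begin{lem}\label{lem:bisim}
Let $Z$ relate worlds of an awareness model to states of a $P$-model. Suppose that whenever $wZs$:
\begin{itemize}
\item[\textup{\textsc{z1}.}] Each $p\in\ell(s)$ is defined at $w$ and has the same truth value there as at $s$.
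\item[\textup{\textsc{z2}.}] Each $p\in\ell(s)\setminus a(s)$ is undefined at some successor of $w$.
\item[\textup{\textsc{z3}.}] For each $v\in R(w)$ there is a $t$ with $vZt$ and $s\rhd t$.
\item[\textup{\textsc{z4}.}] Each member of $\Pi(s)$ is $t_{a(s)}$ for some $t$ and $v\in R(w)$ with $vZt$.
\end{itemize}
If $wZs$ and $\PP(\psi)\subseteq\ell(s)$, then $\psi$ is true at $w$ iff $s\Vdash\psi$.
\end{lem}

\begin{proof}
By induction on $\psi$. Only $K\chi$ and $A\chi$ need attention. If $\PP(\chi)\not\subseteq a(s)$, both are false at $s$, and by \textsc{z2} both are false at $w$. Otherwise $A\chi$ is true at $s$, and by \textsc{z3} and \textsc{z1} it is true at $w$. When $vZt$ and $s\rhd t$, the formula $\chi$ has the same truth value at $v$, at $t$, and at $t_{a(s)}$. So \textsc{z3} and \textsc{z4} settle $K\chi$.
\end{proof}

\begin{prop}\label{prop:pos}
In cases \textup{(a)--(c)}, $\Sigma_c$ axiomatizes $\AM(c)$.
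\end{prop}

\begin{proof}
\emph{Soundness.} We check that $\Sigma_c$ is valid in $\AM(c)$. The algebras $\mathbf2(W,R)$ of its frames then belong to $\MR(\Sigma_c)$.

The formula $\iota_{ij}$ is valid whenever $R(z)\subseteq R(y)$ for all $y\in R^i(x)$ and $z\in R^j(x)$. For the instances in the table, this follows from $c$ or from Lemma \ref{lem:frames}. For $m\le1$, the validity of $\eta_{km}$ is immediate from $c$.

If $R^{g+1}\subseteq R$, then $Ap\to\Box^gAp$ is valid. Let $xRx_1R\cdots Rx_gRu$ witness the antecedent of $\theta_g$. Then $xRu$. Every $v\in R^{j-1}(u)$ lies in $R^g(x_j)$, so $R(v)\subseteq R(x_j)$. Hence $u$ witnesses the consequent.

In case (b), $R^k(x)=R^m(x)$ is a singleton, which gives $\epsilon_{km}$. The set $R^{k'}(x)$ is also a singleton, which gives $\epsilon_{k'k'}$. Indeed, if $k=0$ and $y,y'\in R(x)$, then $R^{m-1}(y)=\{x\}$, so $y'\in R^m(y)=\{y\}$.

\case{Completeness.} Let $\MR(\Sigma_c)\not\models\phi$. Theorem \ref{thm:sahl} gives a $P$-model whose frame validates $\Sigma_c$, and a state $s^*\in S_P$ at which $\phi$ fails. It suffices to find a model in $\AM(c)$ and a relation $Z$ as in Lemma \ref{lem:bisim} with $s^*$ in its range.

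Within one layer, $\Dm$ and $\Box$ are the ordinary modalities of $\rho$. Assigning $\rho(y)$ or $\{y\}$ to $p$ shows that the axioms have these consequences in every layer:
\begin{itemize}
\item[$\iota_{ij}$:] if $y\in\rho^i(x)$ is live and $z\in\rho^j(x)$, then $\emptyset\ne\rho(z)\subseteq\rho(y)$;
\item[$\eta_{ij}$:] if $y\in\rho^i(x)$ is live, then $\rho^j(x)\subseteq\rho(y)$;
\item[$\epsilon_{ij}$:] if $y\in\rho^i(x)$ and $z\in\rho^{j-1}(x)$, then $\rho(z)=\{y\}$.
\end{itemize}
In Cases A--D each world is labeled by a state, from which it takes its language and valuation, and $Z$ is the labeling. Then \textsc{z1} is automatic. Conditions \textsc{z2} and \textsc{z4} hold at a world labeled $s$ if all of $\Pi(s)$ occurs among the labels of its successors. Condition \textsc{z2} also holds if $s$ is live.

\case{Case A: \textup{(a)}, or \textup{(c)} with $m=0$ and $k\le1$.}
The worlds are the states. For (a), use the relation $\Pi$. For reflexivity, use its reflexive closure: $\eta_{00}$ in layer $a(s)$ gives $s\rhd s$. For symmetry, use its symmetric closure: if $t\in\Pi(s)$, then $\eta_{10}$ in layer $a(t)$ gives $t\rhd s$.

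\case{Case B: the rows containing $\iota_{11}$.}
Let $t,t'\in\Pi(s)$. By $\iota_{11}$ in layer $a(t)$, we have $a(t)\subseteq a(t')$ and $\Pi(t')_{a(t)}\subseteq\Pi(t)$. By symmetry, $a(t)=a(t')$ and $\Pi(t)=\Pi(t')$. So each set $T^i=\Pi^i(s^*)$ lies in one layer $Q_i$, these layers decrease, and $\Pi(t)=T^{i+1}$ for all $t\in T^i$.

If $(k,m)=(1,2)$, take disjoint copies of all the $T^i$, and let each world of $T^i$ see all of $T^{i+1}$. This is the required model.

Otherwise $m\le1$ and $m\le k$. Put $Q=Q_{k+1}$. By $\eta_{km}$ in layer $Q$, we have $(T^m)_Q\subseteq T^{k+1}$. By \eqref{eq:Pi}, each state $t\in(T^m)_Q$ is live and has $\Pi(t)=(T^{m+1})_Q$. The same therefore holds for every $t\in T^{k+1}$. Take disjoint copies of $T^0,\dots,T^{k+1}$. Let $T^i$ see $T^{i+1}$ for $i<k$, let $T^k$ see $T^m\cup T^{k+1}$, and give the worlds of $T^{k+1}$ the same successors as those of $T^m$. The facts just noted give \textsc{z2}--\textsc{z4}.

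The blocks $T^m\cup T^{k+1},T^{m+1},\dots,T^k$ form a cycle of length $k+1-m$, in which each world sees exactly the next block. So $c$ holds at the worlds on this cycle. If $m=1$, the root is off the cycle. It sees only $T^1$, and so does not see anything that the worlds of $T^k$ do not. Thus $c$ holds there too.

\case{Case C: \textup{(c)} with $k=m=2$.}
Let $T^i=\Pi^i(s^*)$. Take $u\in T^2$ and put $Q=a(u)$. By $\iota_{21}$ in layer $Q$, every $y\in T^1$ has $Q\subseteq a(y)$ and $\Pi(y)_Q\subseteq\Pi(u)$. Hence $u\rhd u'$ for all $u'\in T^2$. Now $\iota_{22}$ gives $Q\subseteq a(u')$ and $\Pi(u')_Q\subseteq\Pi(u)$. By symmetry, all $u'\in T^2$ have $a(u')=Q$ and $\Pi(u')=T^3$.

Choose $y\in T^1$ with $u\in\Pi(y)$. Since $u_Q\in T^3=\rho(u_Q)$, the set $\rho^2(y_Q)$ contains $u_Q$ and every $v\in T^3$. Applying $\iota_{22}$ at $y_Q$, in both directions, shows that each such $v$ is live and has $\Pi(v)=T^3$.

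Take disjoint copies of $T^0,\dots,T^3$. Keep the $\Pi$-edges from $T^0$ to $T^1$ and from $T^1$ to $T^2$. Make $T^2\cup T^3$ a \emph{cluster}, meaning that each of its worlds sees exactly this set. Then \textsc{z2}--\textsc{z4} hold. Every path of two steps ends in the cluster, so $c$ holds.

\case{Case D: \textup{(c)} with $k=0$ and $m=g+1\ge2$.}
Write $t'\sqsubseteq t$ if $a(t)\subseteq a(t')$ and $\Pi(t')_{a(t)}\subseteq\Pi(t)$. This relation is transitive, and $t'\sqsubseteq t$ together with $t'\rhd u$ implies $t\rhd u$. Let $(s^*,t_1,\dots,t_g)$ be a $\Pi$-path. By $Ap\to\Box^gAp$ in layer $\ell(t_g)$, the state $t_g$ is live. Call $t_1'\in\Pi(s^*)$ a \emph{restart} of this path if $t_g\rhd t_1'$ and, for $1\le j\le g$, every $t'\in\Pi^{j-1}(t_1')$ satisfies $t'\sqsubseteq t_j$.

We claim that each $u\in\Pi(t_g)$ is a projection of a restart. Assign the event $(a(t_j),\Pi(t_j))$ to $p_j$, and $(a(t_g),\{u\})$ to $q$. Since $a(s^*)\supseteq a(t_1)\supseteq\dots\supseteq a(t_g)$, the antecedent of $\theta_g$ holds at $s^*$. Let $t_1'$ witness the consequent. It satisfies $q$, so it projects to $u$. Let $t_1',\dots,t_j'$ be a $\Pi$-path with $j\le g$, and suppose inductively that $t_i'\sqsubseteq t_i$ for $i<j$. Then $a(t_i')\supseteq a(t_j)$, so $Ap_j$ holds at each of these $t_i'$. From $t_1'\Vdash\Box^{j-1}Kp_j$ we obtain $t_j'\Vdash Kp_j$, which says that $t_j'\sqsubseteq t_j$. This proves the claim.

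The worlds are the $\Pi$-paths from $s^*$ with at most $g$ steps, labeled by their last states. Let $E$ join each path with fewer than $g$ steps to its one-step extensions, and each path with $g$ steps to $(s^*,t_1')$ for all its restarts $t_1'$. By the claim, $E$ is serial and satisfies \textsc{z2}--\textsc{z4}. Put $R=\bigcup_{i\ge0}E^{ig+1}$. Then $R^{g+1}\subseteq R$, and only \textsc{z3} has to be checked again. The root gains no successors. From any other world, labeled $t$, a walk of $g$ $E$-steps passes through exactly one restart. It ends at a path of the same length, with a label $t'\sqsubseteq t$. The two properties of $\sqsubseteq$ noted above now give \textsc{z3}.

\case{Case E: \textup{(b)} with $k\le m$ and $m\ge1$.}
Fix $p\in P$ and let $x=s^*_{\{p\}}$. The set $\rho^k(x)$ has at most one element, trivially if $k=0$ and by $\epsilon_{kk}$ otherwise. By $\epsilon_{k'k'}$, the endpoint of any $\rho$-path of length at least $k'-1$ has at most one successor. So for $j\ge k$ the set $\rho^j(x)$ has at most one element. Denote it by $x^p_j$ when it exists.

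Take worlds $b_k,b_{k+1},\dots$, each seeing only the next. If $m>k$, identify $b_j$ with $b_{j+m-k}$ for all $j$. Let $p$ be defined at $b_j$ iff $x^p_j$ exists, with the truth value it has at $x_j^p$. If $m>k$, apply this rule to the representatives $k\le j<m$. We claim that whenever $x^p_j$ exists,
\begin{equation}\label{eq:chain}
p\text{ has the same value at }b_j\text{ and }x_j^p,\quad\text{and }p\text{ is defined at }b_{j+1}\text{ iff }x^p_{j+1}\text{ exists.}
\end{equation}
This holds by definition unless $m>k$ and $x^p_{m-1}$ exists. In that case $\epsilon_{km}$ gives $x^p_m=x^p_k$. So all $x_j^p$ exist and repeat with period $m-k$, and \eqref{eq:chain} holds again.

If $k\ge1$, add the tree of $\Pi$-paths from $s^*$ with fewer than $k$ steps, labeled by their last states, and let the paths with $k-1$ steps see only $b_k$. For every world $w$, the set $R^k(w)$ is some $\{b_j\}$, and $R^m(w)=\{b_{j+m-k}\}=\{b_j\}$. So $c$ holds.

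Let $Z$ relate each path to its label, and $b_j$ to every state in $\Pi^j(s^*)$. Then \textsc{z3} and \textsc{z4} are clear. If $t\in\Pi^j(s^*)$ with $j\ge k$ and $p\in\ell(t)$, then $t_{\{p\}}=x^p_j$. Hence \eqref{eq:chain} gives \textsc{z1} and \textsc{z2} at $b_j$. It remains to check \textsc{z2} at a path with $k-1$ steps and label $t$. If $p\in\ell(t)\setminus a(t)$, then $t_{\{p\}}$ is not live. By $\epsilon_{kk}$, the state $x_k^p$ does not exist, so $p$ is undefined at $b_k$.
\end{proof}

\subsection{Unboundedly Many Variables}

For the other half of Theorem \ref{thm:LS}, we use a strategy familiar from the theory of relation algebras, going back to Monk \cite{M}. We build an algebra that refutes a valid formula, although each of its subalgebras with few generators comes from a frame satisfying $c$.

Let $M=(W,R,L,V)$ be an awareness model and let $\psi_1,\dots,\psi_r$ be formulas. Let $\Psi$ be the set of formulas built from these and $1$. A serial relation $R'$ on $W$ is a \emph{rewiring} for $\psi_1,\dots,\psi_r$ if
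\begin{equation}\label{eq:rewire}
R(w)\subseteq V(\psi)\iff R'(w)\subseteq V(\psi)\qquad\text{for all }\psi\in\Psi\text{ and }w\in L(\psi).
\end{equation}
Here truth is always computed in $M$. Each model below uses finitely many variables, and we consider only formulas in those variables.

\begin{lem}\label{lem:test}
Suppose that $\alpha$ is true at some world of $M$, that $\AM(c)\models\neg\alpha$, and that every $r$ formulas have a rewiring satisfying $c$. Then no set of formulas with at most $r$ variables each axiomatizes $\AM(c)$.
\end{lem}

\begin{proof}
Suppose $\Sigma$ does. Let $\RB$ be the subalgebra of $\mathbf2(W,R)$ formed by the values of formulas in $M$. By \eqref{eq:rewire}, any subalgebra of $\RB$ with $r$ generators is also a subalgebra of $\mathbf2(W,R')$, for some $R'$ satisfying $c$. The latter algebra validates $\Sigma$. Hence $\RB\in\MR(\Sigma)$. But $\neg\alpha$ is not valid in $\RB$, a contradiction.
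\end{proof}

Note that, for $\psi\in\Psi$, the set $\PP(\psi)$ is a union of some of the sets $\PP(\psi_t)$. Also, by seriality, a formula without variables is true everywhere or false everywhere. Call a world \emph{blind} if each $\psi_t$ that has a variable is undefined at one of its successors. It follows that \eqref{eq:rewire} holds at a blind world whatever successors are added to it. At any world, we may also add a successor that agrees with an existing one on those formulas of $\Psi$ that are defined at all existing successors.

\begin{prop}\label{prop:neg}
If $l\ge n$ and none of \textup{(a)--(c)} holds, then for each $r\ge1$ there are $M$ and $\alpha$ as in Lemma \ref{lem:test}.
\end{prop}

\begin{proof}
Let $N=2r+1$. When $l=n=1$ we may assume $k\le m$, by symmetry. The five cases below are then exhaustive.

\case{Case 1: $l\ge2$.}
Arrange variables $p_{ij}$, for $1\le i,j\le N$, in a square. Let $\mu_i=\bigwedge_jp_{ij}$ say that row $i$ is true, and let $\gamma_j=\bigwedge_i\neg p_{ij}$ say that column $j$ is false. Put
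\[
\xi=K^{l-1}\bigvee_iK\mu_i,\qquad\zeta=K^{n-1}\bigvee_jK\gamma_j,\qquad\alpha=\Dm^k\xi\land\Dm^m\zeta,
\]
except that $\zeta=\gamma_1$ when $n=0$. If $\alpha$ were true in a model satisfying $c$, the world $w$ in \eqref{eq:LS} would satisfy some $\mu_i$ and some $\gamma_j$. These disagree on $p_{ij}$. So $\AM(c)\models\neg\alpha$.

To build $M$, start with two paths from a root $x$, of lengths $k$ and $m$, which end at $y$ and $z$ and share only $x$. Call their worlds the \emph{spine}. From each spine world grow a new path of length $l-2$, and give its last world $N$ new successors. These are the \emph{selectors} of that spine world, and they lie $l-1$ steps from it. Give each selector one successor, its \emph{leaf}. The result is a tree. Let all leaves see a further world $o$, which sees itself and has the empty language.

The leaf of the $i$th selector of $y$ has row $i$ as its language. The leaf of the $j$th selector of any other spine world has column $j$. The remaining worlds of the tree have all the variables. Where defined, the variables are true on $R^l(y)$ and false elsewhere.

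The sets $R^l(y)$ and $R^n(z)$ lie in the tree. They could meet only if $k+l=m+n$ and one of $k,m$ were zero. Since $l\ge n$, that would be case (a). So they are disjoint.

All worlds within $l-1$ steps of the spine have the full language. A world in $R^{l-1}(y)$ is either a selector of $y$ or has only successors with the full language. In both cases it satisfies some $K\mu_i$, so $\xi$ is true at $y$. Likewise, for $n\ge1$, a world in $R^{n-1}(z)$ has only successors with the full language, unless $n=l$ and it is a selector of $z$. In the latter case $z\neq y$, since (a) fails, so its leaf has a column as its language. Hence $\zeta$ is true at $z$, as it clearly is when $n=0$. So $\alpha$ is true at $x$.

Given $\psi_1,\dots,\psi_r$, some row and some column include no nonempty $\PP(\psi_t)$. So every spine world has a blind selector. The leaves and $o$ are blind too. Thus every world reaches a blind one in at most $l-1$ steps. Let every blind world see all of $W$. This rewiring has $(R')^l=W\times W$, so it satisfies $c$.

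\case{Case 2: $l=n=1$ and $k,m\ge1$; or $l=1$, $n=0$, $k\ge1$, and $m\ge3$.}
We use a cycle of parity constraints, a standard example in the study of contextuality (compare \cite{AB}). Take variables $p_1,\dots,p_N$, with indices read modulo $N$, and put $P_j=\{p_j,p_{j+1}\}$. Let $\beta_j$ be $p_j\leftrightarrow p_{j+1}$ for $j<N$, and let $\beta_N$ be $p_N\leftrightarrow\neg p_1$. The $\beta_j$ are jointly inconsistent. For each $i$, exactly two valuations satisfy all $\beta_j$ with $j\neq i$. For each such $j$, they restrict to the two valuations of $P_j$ that satisfy $\beta_j$. Let $G_i$ consist of two worlds carrying these valuations.

Add worlds $x,y_1,\dots,y_N$ with the full language and any valuation. Add worlds $u_j$ with language $P_j$, at which $\beta_j$ is true. Make each $G_i$ a cluster, and put
\[
R(x)=\{y_1,\dots,y_N\},\qquad R(y_j)=\{u_j\}\cup G_{j+1},\qquad R(u_j)=G_{j+1}.
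\]
With $J=N\max(k,m)$, the formula $\alpha=\bigwedge_j\Dm\bigwedge_{t=1}^JK^t\beta_j$ is true at $x$.

In a serial frame, $(k,1,m,0)$ implies $(k,1,k,1)$. So Lemma \ref{lem:merge} of the appendix applies to every model in $\AM(c)$. Any $N$ successors of a world have a common descendant, reached from each in at least one and at most $J$ steps. If $\alpha$ were true, such a descendant would satisfy every $\beta_j$. Hence $\AM(c)\models\neg\alpha$.

A nonempty set of variables is included in at most two of the $P_j$. Given $\psi_1,\dots,\psi_r$, we can therefore choose $i$ such that $P_i$ includes no nonempty $\PP(\psi_t)$. Define $R'$ by replacing $G_{j+1}$ with $G_i$ in $R(y_j)$ and $R(u_j)$, for all $j$. At these two worlds, \eqref{eq:rewire} needs checking only when $\PP(\psi)\subseteq P_j$, since otherwise $\psi$ is undefined at $u_j$. If $j=i$, such a $\psi$ has no variables. If $j\ne i$, the clusters $G_i$ and $G_{j+1}$ are isomorphic as models over $P_j$. So $R'$ is a rewiring.

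Under $R'$, the clusters other than $G_i$ are isolated. In the rest of the frame, every path of positive length ends at a world that sees all of $G_i$, and every path of length at least three ends in $G_i$. So $c$ holds.

\case{Case 3: $l=1$, $n=0$, $m=2$, and $k\ge3$.}
Keep the worlds of Case 2, with the same $R(x)$ and $R(u_j)$, but now put $R(y_j)=\{u_j\}$. Let $H_3=\bigcup_jG_j$ and $H_{k+1}=\{u_1,\dots,u_N\}$. For $4\le t\le k$, let $H_t$ consist of one new world with the empty language. For $3\le t\le k$, let each world of $H_t$ see exactly $H_{t+1}$. The formula $\alpha=\bigwedge_j\Dm KK\beta_j$ is true at $x$. If it were true at a world $x'$ of a model satisfying $c$, then by Lemma \ref{lem:frames}(2) every world in $R^3(x')$ would satisfy all the $\beta_j$. So $\AM(c)\models\neg\alpha$.

Choose $i$ as in Case 2, and let each $u_j$ see $G_i$ in place of $G_{j+1}$. At a world of $H_3$ the agent is aware of no variable, so the truth of a formula there depends only on the values of its variables there. As in Case 2, it follows that $R'$ is a rewiring. The blocks $G_i,H_4,\dots,H_{k+1}$ form a cycle of length $k-1$, in which each world sees exactly the next block. For any world $w$, the set $(R')^2(w)$ is one of these blocks, and $(R')^k(w)$ is the block before it. So $c$ holds.

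\case{Case 4: $l=n=1$, $k=0$, and $m\ge2$.}
Here $c$ says that the two ends of any path of length $m$ have a common successor. Let
\[
\alpha=\Dm\Big(K\bigwedge_{j=1}^Np_j\land\Dm^{m-1}Kq\Big)\land K\Big(q\to\bigvee_{j=1}^NK\neg p_j\Big).
\]
Suppose $\alpha$ is true at $x_0$ in a model satisfying $c$, and let $x_0Rx_1R\cdots Rx_m$ witness its first conjunct. A common successor $w$ of $x_0$ and $x_m$ satisfies $q$, and hence some $K\neg p_j$. But $w\in R^m(x_1)$ and $Kp_j$ is true at $x_1$. So $x_1$ and $w$ have no common successor, contrary to $c$.

The model $M$ has worlds $x_0,\dots,x_m,w_1,\dots,w_N,e$ with the full language. All variables are true at them, except that $q$ is false at $x_1$. It also has a world $e_0$ with language $\{q\}$ and $q$ true, worlds $e_j$ with language $\{p_j\}$ and $p_j$ false, and a world $o$ with the empty language. For $0<t<m$ and $1\le j\le N$, put
\[
R(x_0)=\{x_1,w_1,\dots,w_N\},\quad R(x_t)=\{x_{t+1},e\},\quad R(x_m)=\{e_0\},\quad R(w_j)=\{e_j\}.
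\]
All other worlds see only $o$. Then $\alpha$ is true at $x_0$.

Given $\psi_1,\dots,\psi_r$, some $w_i$ is blind. Then all worlds of $O=\{w_i,e,e_0,\dots,e_N,o\}$ are blind. Make $O$ a cluster, and add an edge from $x_m$ to $w_i$. This is a rewiring, because $w_i$ and $e_0$ agree on formulas in $q$: at both, $q$ is true and $Aq$ is false. Every world sees a member of $O$, so $c$ holds for paths that end in $O$. The only other path of length $m$ runs from $x_0$ to $x_m$, and both of these see $w_i$.

\case{Case 5: $l=n=m=1$ and $k=0$.}
Now the two ends of each edge must have a common successor. Take variables $q,p_1,\dots,p_N$ and a set $C$ of three more. Let the \emph{tags} $\mathsf z,\mathsf w,\mathsf v,\mathsf u,\mathsf b,\mathsf e$ be conjunctions of literals describing six different valuations of $C$. For a tag $\mathsf s$ and a variable $p$, define
\begin{align*}
\nu(\mathsf s,p)&=\Dm\mathsf u\land K(\mathsf s\to p)\land K\big(\mathsf u\to(K(\mathsf b\lor\mathsf e)\land K(\mathsf s\to\neg p))\big),\\
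\zeta&=K(\mathsf w\lor\mathsf v\lor\mathsf b)\land K(\mathsf v\to\nu(\mathsf b,q)),\\
\omega_j&=K(\mathsf v\lor\mathsf e)\land K(\mathsf v\to\nu(\mathsf e,p_j)),\\
\alpha&=\Dm\zeta\land K(\mathsf z\lor\mathsf w\lor\mathsf e)\land K\Big(\mathsf w\to\bigvee_j\omega_j\Big).
\end{align*}
Suppose $\alpha$ is true at $x$ in a model satisfying $c$, and let $z\in R(x)$ satisfy $\zeta$. A common successor $w$ of $x$ and $z$ has tag $\mathsf w$, so it satisfies some $\omega_j$. A common successor $v$ of $z$ and $w$ has tag $\mathsf v$, so it satisfies both $\nu(\mathsf b,q)$ and $\nu(\mathsf e,p_j)$. Take $u\in R(v)$ with tag $\mathsf u$. A common successor of $v$ and $u$ has tag $\mathsf b$ or $\mathsf e$. In the first case it satisfies $q$ and $\neg q$, and in the second $p_j$ and $\neg p_j$. So $\AM(c)\models\neg\alpha$.

The model $M$ has a cluster $O=\{b^+,b^-,b_0,e^+,e^-,e_0,\dots,e_N,o\}$. Its other worlds are as follows, where $1\le j\le N$:
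\begin{align*}
R(x)&=\{z,w_1,\dots,w_N,e^+\},&R(z)&=\{w_0,v_0,b^+,b_0\},\\
R(w_0)&=\{v_0,e^+,e_0\},&R(w_j)&=\{v_1,e^+,e_j\},\\
R(v_0)&=\{u_0,b^+,e^+\},&R(v_1)&=\{u_1,b^+,e^+\},\\
R(u_0)&=\{b^-,e^+\},&R(u_1)&=\{b^+,e^-\}.
\end{align*}
The languages of $b_0$, $e_0$, $e_j$, and $o$ are $C\cup\{q\}$, $C$, $C\cup\{p_j\}$, and $\emptyset$. All other worlds have the full language. Each world other than $x$ and $o$ has the tag named by its letter, and $x$ has any tag. Where defined, $q$ is false only at $b^-$, and the $p_j$ are false only at $e^-$. Then $\nu(\mathsf b,q)$ is true at $v_0$, and each $\nu(\mathsf e,p_j)$ is true at $v_1$. So $\zeta$ is true at $z$, $\omega_j$ at $w_j$, and $\alpha$ at $x$.

Worlds with the same letter agree on formulas over $C$, by induction. Indeed, in $O$ the agent is aware of no variable, and outside $O$ worlds with the same letter see the same letters.

Given $\psi_1,\dots,\psi_r$, choose $i\ge1$ such that no $t$ has $p_i\in\PP(\psi_t)\subseteq C\cup\{p_i\}$. Add the edges $(z,w_i)$ and $(w_i,v_0)$. At $z$ only formulas over $C\cup\{q\}$ matter. The worlds $w_i$ and $w_0$ agree on these, since they agree over $C$, and at both $q$ is true and $Aq$ is false. At $w_i$, by the choice of $i$, the only formulas of $\Psi$ that matter are over $C$. The worlds $v_0$ and $v_1$ agree on those. So we have a rewiring.

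Every world sees a member of $O$, which takes care of the edges that end in $O$. Common successors for the other edges are: $w_i$ for $(x,z)$; $v_0$ for $(z,w_0)$ and $(z,w_i)$; $b^+$ for $(z,v_0)$ and $(v_1,u_1)$; and $e^+$ for all the rest.
\end{proof}

This completes the proof of Theorem \ref{thm:LS}. Together, the two theorems separate the two kinds of frames.

\begin{cor}\label{cor}
Suppose $l\ge n$ and none of \textup{(a)--(c)} holds. Let $\sigma$ be the Sahlqvist formula $\Dm^kK^lp\to\Box^m\neg K^n\neg p$. Then $\MR(\{\sigma\})$ has the same valid formulas as some class of layered frames, but not as any class of ordered frames.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:sahl}. For the second, note that $\sigma$ is valid in $\AM(c)$. So every validity of $\MR(\{\sigma\})$ is valid in $\AM(c)$. When $p$ is defined everywhere, $\sigma$ is the classical Lemmon--Scott axiom, so an ordered frame that validates $\sigma$ satisfies $c$. A class of ordered frames with the same validities as $\MR(\{\sigma\})$ would therefore validate everything that $\AM(c)$ does. Then $\{\sigma\}$ would axiomatize $\AM(c)$, contrary to Theorem \ref{thm:LS}.
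\end{proof}

\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Lemma \ref{lem:frames}]
(1) Let $y,y'\in R(x)$. It suffices to show $R(y)\subseteq R(y')$. For $(k,m)=(1,2)$ this is the condition itself. If $m=1\le k$, pick $u\in R^{k-1}(y)$. Then $u\in R^k(x)$, so $uRy'$. Thus $y'\in R^k(y)$, and the condition at $y$ gives the inclusion. If $m=0$ and $k\ge2$, let $t\in R(y)$ and pick $u\in R^{k-2}(t)$. Then $u\in R^k(x)$, so $uRx$. Thus $y'\in R^k(t)$, and so $y'Rt$.

(2) Let $xRyRu$ and $u'\in R^2(x)$. Pick $t\in R^{k-2}(u)$. Then $t\in R^k(x)$, so $tRu'$. Thus $u'\in R^k(y)$, and the condition at $y$ gives $R(u)\subseteq R^2(y)\subseteq R(u')$.
\end{proof}

\begin{lem}\label{lem:merge}
Let $R$ be serial and satisfy $(k,1,m,1)$ with $k,m\ge1$. If $y_1,\dots,y_N\in R(x)$, then some world is reached from each $y_j$ in at least one and at most $N\max(k,m)$ steps.
\end{lem}

\begin{proof}
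By induction on $N$, the case $N=1$ being seriality. Pick $y\in R^{k-1}(y_1)$ and, for $2\le j\le N$, pick $z_j\in R^{m-1}(y_j)$. The condition gives $w_j\in R(y)\cap R(z_j)$. Each $w_j$ lies $k$ steps from $y_1$ and $m$ steps from $y_j$. Now apply the inductive hypothesis to $w_2,\dots,w_N\in R(y)$.
\end{proof}

\end{document}
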